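# Settling Limits of Slope Compensation with Cycle-to-Cycle Memory in Current-Mode Control Under Repeating Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Avestruz found the compensation slope that minimizes the worst-case settling of a current control loop with sensor interference. This article determines how much more is possible when the ramp generator remembers past on times. We use their ideal constant off-time model, with a known inductor current slope, exactly measured and unsaturated on times, and repeating interference that is restricted only in its slope.

Smooth time-invariant memory of any finite order can at best double the interference tolerated at a given pole-based settling. One register attains this limit, and a globally stable tuning always comes within one cycle of it. If the unfiltered command response may not overshoot, such memory gains nothing.

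A linear law of period three passes the time-invariant limit. When the steady-state on time is unknown, the smallest worst-case error of any deterministic law after $N$ cycles is of exact order $\theta^{\lfloor (N-1)/3\rfloor}$. Here $\theta$ is the ratio of the interference slope to the steepest available compensated ramp, which grows while $N$ and the interference bound stay fixed. The period-three law attains this order for every $N$.

## I. Introduction

Interference on the current sensor limits how quickly a current-mode converter can settle. Cui and Avestruz modeled the corrupted loop as a Lure system [1]. They then showed that slope compensation stabilizes it and optimized the slope for worst-case settling [2]. With an interference slope of up to $\Lambda$ times the inductor current slope, their optimum takes more than $8\Lambda$ cycles. Their companion notes [3], [4] give sufficient conditions for two other methods, which process the sensor waveform and require amplitude and frequency bounds.

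The hardware in [2] can do more than this optimization asks of it. Its ramp comes from a digital generator whose slope and offset can be rewritten in real time, and a counter provides the switching intervals. The next ramp can therefore depend on all previous on times, without an additional current measurement. We know of no settling limit for such a generator. We prove three results.

(i) Every smooth time-invariant law has a pole-based settling of more than $4\Lambda$ cycles. We find the exact limit, and a globally stable one-register law within one cycle of it.

(ii) The zero-overshoot design of [2] is optimal among these laws when overshoot is forbidden and the command is not prefiltered.

(iii) Among all deterministic laws, with steep ramps and an unknown steady-state on time, three cycles are necessary and sufficient for each reduction of the error by a factor of order $\theta$.

Memory has been used in converters for time-delayed feedback [5] and for predictive control from sampled currents [6]. Our time-invariant bound uses Tannenbaum's conformal mapping method for gain margins [7], which also yields the optimal rate of the heavy-ball algorithm [8]. The stability boundary of our first tuning is equivalent to one found for that algorithm by Badithela and Seiler [9]. For the second tuning we follow Van Scoy and Lessard [10] in placing the local poles subject to a global multiplier test. That periodic control can outperform time-invariant control goes back to [11].

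The lower bound in (iii) uses an adversary in the style of [12], and it quantifies the conflict between learning and acting known as dual control [13]. Its new ingredient is an invariant that charges each switching cycle to at most one of three tasks.

Section II presents the model, the limits and the laws that attain them. Section III compares the designs, and Section IV concludes. All proofs are in the appendices.

## II. Design of Slope Compensation with Memory

### A. Model of the Current Control Loop

We consider constant off-time peak current-mode control and divide all currents by the rising slope $m_1$. Let $i[n]$ be the peak current, $t[n]$ the on time, $I$ the command, and $T=m_2T_{\rm off}/m_1$ the steady-state on time. The model of [2], with a general threshold waveform $r_n$, is

$$
i[n]=i[n-1]+t[n]-T,\qquad i[n]+w(t[n])=r_n(t[n]). \tag{1}
$$

The interference $w$ is the same in each cycle. It is *admissible* if it is continuously differentiable and $|w'|\le\Lambda$, where $\Lambda>0$. As in the slope compensation analysis of [2], we do not restrict its amplitude or frequency, and we do not model limits on the on time.

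A *law* is a deterministic rule that selects $r_n$ from the command and $t[1],\dots,t[n-1]$. The waveform may have any continuously differentiable shape with

$$
\inf_t\,\bigl(1-r_n'(t)\bigr)>\Lambda. \tag{2}
$$

This condition gives a unique trigger instant for every admissible $w$.

Ordinary slope compensation is $r_n(t)=I-st$. Its pole is $(s+\lambda)/(1+s+\lambda)$, where $\lambda=w'(T)$. Following [2], we measure settling by

$$
N_w=\frac{4}{\ln(1/\rho)},
$$

where $\rho$ is the largest pole magnitude over $|\lambda|\le\Lambda$. We set $N_w=\infty$ if $\rho\ge1$. The optimal slope of [2] is $s=\sqrt{1/4+\Lambda^2}-1/2$, which gives

$$
N_{\rm sc}(\Lambda)=\frac{4}{\operatorname{arsinh}(1/(2\Lambda))}>8\Lambda. \tag{3}
$$

The settling formula printed in [2] has a 1 where substitution of this slope gives $1/2$. We compare against the corrected and smaller value (3).

### B. Time-Invariant Conditioning

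A *smooth time-invariant law* has the form

$$
r_n(t)=I+G(t,z[n-1]),\qquad z[n]=F(t[n],z[n-1]). \tag{4}
$$

The state $z$ has any finite dimension, $F$ and $G$ are continuously differentiable, and the loop operates at an equilibrium $z^*=F(T,z^*)$. This class includes linear filters of the on time, delayed feedback, curved ramps and smoothly adapted slopes.

**Theorem 1.** Every smooth time-invariant law satisfies

$$
N_w\ \ge\ N_{\rm lim}(\Lambda):=\frac{4}{\operatorname{arsinh}(1/\Lambda)}=N_{\rm sc}(\Lambda/2)>4\Lambda.
$$

The tones $w(t)=(\lambda/\omega)\sin\omega(t-T)$ realize every $\lambda$. The bound therefore holds even if the interference is known to be a sinusoid of a given frequency.

To reach the limit, we store a moving average $d$ of the on time and pivot part of the ramp around it:

$$
\begin{aligned}
r_n(t)&=I-\mu t-\frac{\Lambda^2}{4(1+\mu)}\bigl(t-d[n-1]\bigr),\\
d[n]&=\frac{t[n]+\mu\,d[n-1]}{1+\mu}.
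\end{aligned} \tag{5}
$$

The slope is constant, only the offset is rewritten, and $T$ need not be known. The two poles of this loop have the form $(\mu+\xi)/(1+\mu+\xi)$ with complex $|\xi|=\Lambda/2$. The register thus replaces the uncertainty interval $[-\Lambda,\Lambda]$ by a circle of radius $\Lambda/2$.

**Theorem 2.** Let $\mu^*=(\sqrt{1+\Lambda^2}-1)/2$. The law (5) has the following properties.

(a) With $\mu=\mu^*$, $N_w=N_{\rm lim}(\Lambda)$ for every $\Lambda$.

(b) With $\mu=\mu^*$ and $\Lambda<2$, the loop is globally exponentially stable for every admissible $w$. With $\mu=\mu^*$ and $\Lambda>2$, some admissible $w$ produces an orbit of period three.

(c) With $\mu=\Lambda/2-1/4$ and $\Lambda\ge2$, the loop is globally exponentially stable for every admissible $w$, and $N_w<4\Lambda+1<N_{\rm lim}(\Lambda)+1$.

After a change of variables, the loop with $\mu=\mu^*$ is the heavy-ball iteration with condition number $(\Lambda+\sqrt{1+\Lambda^2})^2$. The boundary $\Lambda=2$ in (b) is then the known threshold $9+4\sqrt5$ [9], [10]. Appendix B gives one direct argument for the stability claims in (b) and (c).

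The faster poles are paid for in overshoot, and some payment is unavoidable.

**Theorem 3.** Suppose that, for a law (4), the small-signal response of the peak current to a command step does not overshoot at $\lambda=-\Lambda$. Then

$$
N_w\ \ge\ \frac{4}{\ln\bigl(1+1/(2\Lambda)\bigr)}.
$$

Ordinary slope compensation with $s=\Lambda$ attains this bound and has no small-signal overshoot for any $|\lambda|\le\Lambda$.

Theorems 1 and 2 extend to constant on-time control by reflecting the current and normalizing by $m_2$. For fixed-frequency peak control with period $T_s$, let $i[n]$ be the current at the end of the cycle and subtract $m_2(T_s-t)$ from the threshold. Normalizing by $m_1+m_2$ again gives (1).

### C. Three-Cycle Conditioning

We now allow every law, and limit only the steepness of the compensated ramp:

$$
1-r_n'(t)\le\sigma,\qquad \theta:=\Lambda/\sigma<1. \tag{6}
$$

The controller has a nominal value $T_0$ but does not know $T$. A constant in $w$ cannot be distinguished from current. We therefore measure the error from the steady state in which the sensed peak equals the command:

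$$
e[n]=i[n]+w(T)-I.
$$

Our law uses straight ramps $r_n(t)=u[n]-(\sigma-1)t$. It stores an estimate $\hat T$ and the data of a reference cycle $\ell$. To *aim* cycle $n$ at an on time $\tau$ means to set

$$
u[n]=u[\ell]+\sum_{k=\ell}^{n-1}\bigl(t[k]-\hat T\bigr)+\nu\bigl(\tau-t[\ell]\bigr),
\qquad \nu=\sigma(1-\theta^2). \tag{7}
$$

Cycle 1 uses $u[1]=I+(\sigma-1)T_0$, and initially $\ell=1$ and $\hat T=T_0$. From cycle 2 onward, three steps are taken in rotation, one per cycle.

1. *Repeat.* Aim at $t[\ell]$. Then add $\nu(t[n]-t[\ell])/(n-\ell)$ to $\hat T$.
2. *Move.* Aim at $\hat T$. Then set $\ell=n$.
3. *Correct.* Aim at $\hat T-v$, where $v=r_\ell(t[\ell])-I$ is the sensed error of the reference cycle.

The first step samples the interference twice at nearly the same instant, so that it nearly cancels and reveals $T$. The second measures the current near the steady-state trigger instant. The third removes the measured error. The law is linear and uses a fixed number of registers.

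**Theorem 4.** Let $\sigma\ge2\Lambda$. For every admissible $w$, every $T$ and every initial current, the three-cycle law satisfies

$$
|e[N]|\le K N^2\,\theta^{\lfloor (N-1)/3\rfloor}\bigl(|e[0]|+|T-T_0|\bigr),\qquad N\ge1,
$$

where $K$ depends only on $\Lambda$.

In particular $t[n]\to T$, so the periodic schedule leaves no subharmonic in the steady state. The asymptotic decay factor per cycle is at most $\theta^{1/3}$. Using it in place of $\rho$ gives $N_w\le12/\ln(\sigma/\Lambda)$. For $\sigma=3\Lambda$ this is below 11 cycles at every interference level.

One might hope that a nonlinear algorithm could overlap the three steps, or that curved ramps could make one of them unnecessary. The next theorem excludes both. Let $\mathcal E_N(\sigma)$ be the infimum, over all laws satisfying (2) and (6), of the worst-case value of $|e[N]|$. The worst case is over admissible $w$, $|T-T_0|\le1$ and $|e[0]|\le1$. The unit is arbitrary because the model is scale invariant.

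**Theorem 5.** For every $N\ge1$ and $\Lambda>0$ there is $\kappa=\kappa(N,\Lambda)>0$ such that

$$
\mathcal E_N(\sigma)\ \ge\ \kappa\,\theta^{\lfloor (N-1)/3\rfloor}\qquad\text{for all }\sigma>\Lambda.
$$

Hence, for fixed $N$ and $\Lambda$, $\mathcal E_N(\sigma)$ has exact order $\theta^{\lfloor (N-1)/3\rfloor}$ as $\sigma\to\infty$.

No law with a finite slope limit is therefore deadbeat for all admissible interference. For a noninteger $a>0$ and all sufficiently large $\sigma$, guaranteeing the accuracy $\theta^a$ takes exactly $3\lceil a\rceil+1$ cycles.

The constant $\kappa$ depends on $N$, so the theorem does not identify the best decay factor as $N\to\infty$ at a fixed slope. Its proof also uses interference with fine detail, and it does not cover a prescribed bandwidth limit.

## III. Comparing the Conditioning Methods

Table I evaluates the formulas above. The one-register column uses the globally stable tuning from Theorem 2(b) or 2(c).

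**Table I. Worst-case settling $N_w$ in cycles**

| $\Lambda$ | Optimal slope [2] | One register | Time-invariant limit | Three-cycle law, $\sigma=3\Lambda$ |
|---|---|---|---|---|
| 0.5 | 4.54 | 2.77 | 2.77 | $<11$ |
| 1 | 8.31 | 4.54 | 4.54 | $<11$ |
| 1.5 | 12.22 | 6.40 | 6.40 | $<11$ |
| 4 | 32.08 | 16.92 | 16.16 | $<11$ |
| 10 | 80.03 | 40.97 | 40.07 | $<11$ |

The metric $N_w$ describes asymptotic decay and omits the size of the transient. At $\Lambda=0.5$, for example, the worst first-cycle overshoot is 62% with one register and 41% with the optimal slope of [2].

For $\Lambda\ge2.75$, the three-cycle law with $\sigma=3\Lambda$ decays faster in the worst case than every smooth time-invariant law. It needs a steeper ramp and uses the known value of $m_1$ in (7). Errors in $m_1$, timer quantization and on-time saturation are outside our model, and we report no hardware results.

## IV. Conclusion

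Within the ideal model with repeating, slope-bounded interference, smooth time-invariant memory improves the optimal settling of [2] by exactly a factor of two in interference level. Global stability costs less than one further cycle. The zero-overshoot design of [2] cannot be improved by any law of the form (4). General laws pass the time-invariant limit, but with an unknown on time and steep ramps they need three cycles for each order of accuracy. A linear periodic law achieves this.

## Appendix A. Proofs of Theorems 1 and 3

Assume $\rho<1$, and let $\zeta$ denote the one-cycle delay. Tildes denote deviations from equilibrium. Linearizing (1) and (4) gives

$$
(1-\zeta)\tilde i=\tilde t,\qquad (P(\zeta)+\lambda)\,\tilde t=\tilde I,\qquad P(\zeta)=\frac1{1-\zeta}+C(\zeta),
$$

where $C(\zeta)=s-\zeta G_z(\mathbf 1-\zeta F_z)^{-1}F_t$ and $s=-G_t$. By the matrix determinant lemma, the closed-loop state matrix $A_\lambda$ satisfies

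$$
(1+s+\lambda)\det(\mathbf 1-\zeta A_\lambda)=(1-\zeta)\det(\mathbf 1-\zeta F_z)\,(P(\zeta)+\lambda).
$$

The left side has no zero in $|\zeta|<1/\rho$. At $\zeta=1$ the right side equals $\det(\mathbf 1-F_z)$, which is therefore nonzero. Thus $C$ is analytic at 1. The identity also shows that the meromorphic function $P$ omits $[-\Lambda,\Lambda]$ on $|\zeta|<1/\rho$.

*Theorem 1.* The map $J(f)=-\frac\Lambda2(f+1/f)$ takes the unit disk conformally onto the Riemann sphere with $[-\Lambda,\Lambda]$ removed. For $1<R<1/\rho$, the function $f=J^{-1}\circ P$ therefore maps $|\zeta|<R$ holomorphically into the unit disk. The pole of $P$ at 1 gives $f(1)=0$ and $f'(1)=\Lambda/2$. By the Schwarz–Pick lemma,

$$
\frac\Lambda2\le\frac{R}{R^2-1}=\frac1{2\sinh(\ln R)}.
$$

Letting $R\uparrow1/\rho$ gives $\ln(1/\rho)\le\operatorname{arsinh}(1/\Lambda)$. ∎

*Theorem 3.* At $\lambda=-\Lambda$, the transfer function from command to current is $H=1/((1-\zeta)(P-\Lambda))$. It is analytic on $|\zeta|<1/\rho$, and $H(1)=1$. Its step response $y[n]$ satisfies

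$$
\sum_{n\ge0}(1-y[n])\zeta^n=\frac{1-H(\zeta)}{1-\zeta}
$$

on that disk. If $y[n]\le1$ for all $n$, then $H(\zeta)\ge1$ for $1<\zeta<1/\rho$. Hence

$$
-\frac1{\zeta-1}\le P(\zeta)-\Lambda<0.
$$

Since $P$ omits $[-\Lambda,\Lambda]$, we must have $P(\zeta)-\Lambda<-2\Lambda$. It follows that $\zeta<1+1/(2\Lambda)$, which proves the bound.

With $s=\Lambda$ and no memory, the pole ranges over $[0,2\Lambda/(1+2\Lambda)]$. The step response is then monotone and equality holds. ∎

## Appendix B. Proof of Theorem 2

*1) State equations.* Put $\Delta=1-\zeta$, $\alpha=\mu+\Lambda/2$ and $\beta=\mu-\Lambda/2$. Both tunings have $\mu>0$ and $\beta>-1/2$. The total slope $s=\mu+\Lambda^2/(4(1+\mu))$ satisfies

$$
1+s-\Lambda=\frac{(1+\beta)^2}{1+\mu}>0.
$$

Thus (2) holds, and one cycle enlarges the deviation from equilibrium by at most a constant factor.

The equilibrium is $t=d=T$, $i=I-w(T)-\mu T$. Write $\tilde w(\tilde t)=w(T+\tilde t)-w(T)$. Define $x[n]=\tilde i[n]-\mu\tilde d[n]$ for $n\ge0$, and $x[-1]=x[0]-\tilde d[0]$. For $n\ge1$, equations (1) and (5) become

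$$
\tilde d=\Delta x,\qquad \tilde i=(1+\mu\Delta)x,\qquad \tilde t=\Delta(1+\mu\Delta)x,
$$

$$
-\tilde w=\bigl[(1+\mu\Delta)^2+\tfrac14\Lambda^2\Delta^2\bigr]x.
$$

Consequently

$$
p:=\Lambda\tilde t-\tilde w=(1+\alpha\Delta)^2x,\qquad
q:=\Lambda\tilde t+\tilde w=-(1+\beta\Delta)^2x. \tag{8}
$$

*2) Poles.* For $\tilde w=\lambda\tilde t$, the recursion factors as

$$
(1+(\mu+\xi)\Delta)(1+(\mu+\bar\xi)\Delta)\,x=0,\qquad \xi+\bar\xi=\lambda,\quad|\xi|=\Lambda/2.
$$

The poles $(\mu+\xi)/(1+\mu+\xi)$ trace a circle symmetric about the real axis. Hence

$$
\rho=\max\left\{\frac{\alpha}{1+\alpha},\frac{|\beta|}{1+\beta}\right\}.
$$

For $\mu=\mu^*$ we have $\mu(1+\mu)=\Lambda^2/4$. The two entries then agree, and $1/\rho-\rho=2/\Lambda$. This proves (a).

In (c), the second entry is $1/3$ and $\alpha=\Lambda-1/4\ge7/4$. Thus $N_w=4/\ln(1+1/\alpha)<4(\alpha+1/2)=4\Lambda+1$.

*3) A frequency inequality.* On $|\zeta|=1$, let $y=|\Delta|^2=\Delta+\bar\Delta$. Put $\gamma=-\beta(1+\alpha)$ and $R=1-\gamma y$. Then

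$$
Z:=(1+\alpha\Delta)(1+\beta\bar\Delta)=R+\Lambda\Delta,
$$

$$
\operatorname{Re}(Z^2\bar\Delta)=\tfrac y2\,Q,\qquad Q=R^2+4\Lambda R+\Lambda^2y.
$$

Substituting $y=(1-R)/\gamma$ makes $Q$ a monic quadratic in $R$. Its discriminant has the sign of $(4\gamma-\Lambda)^2-4\gamma$.

For $\mu=\mu^*$ we have $\gamma=\Lambda/2$, and this expression is $\Lambda(\Lambda-2)$. For the tuning in (c) we have $4\gamma=\Lambda+3/4$, and it is $-\Lambda-3/16$. So $Q>0$ in both stable cases claimed.

For $0<h<1$, consider

$$
S=\operatorname{Re}\bigl[Z^2(1-h\bar\zeta)\bigr]=(1-h)\operatorname{Re}Z^2+h\,\tfrac y2\,Q.
$$

On an arc around $\zeta=1$, $\operatorname{Re}Z^2$ is positive. Off this arc, $yQ$ has a positive lower bound. Fixing $h$ close enough to 1 gives $S\ge S_0>0$ on the whole circle.

*4) Global stability.* We apply the O'Shea–Zames–Falb multiplier argument with the multiplier $1-h\zeta$. As functions of $\tilde t$, both $p$ and $q$ are nondecreasing and vanish at zero. Hence $V(\tilde t)=\int_0^{\tilde t}p\,dq$ satisfies $0\le V\le2\Lambda^2\tilde t^{\,2}$. For $n\ge2$, monotonicity gives

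$$
p[n]q[n]\ge0,\qquad p[n]\bigl(q[n]-q[n-1]\bigr)\ge V(\tilde t[n])-V(\tilde t[n-1]).
$$

For every $M\ge2$, it follows that

$$
\sum_{n=2}^Mp[n]\bigl(hq[n-1]-q[n]\bigr)\le V(\tilde t[1]). \tag{9}
$$

Keep $x[-1],\dots,x[M]$ and set $x[n]=0$ for $n<-1$. Define $p$ and $q$ at all indices by the operators in (8), and continue $x$ beyond $M$ by requiring $q[n]=hq[n-1]$. This recursion has characteristic roots $h$ and $\beta/(1+\beta)$, so the extended sequence is square summable. Parseval's identity gives

$$
S_0\sum_nx[n]^2\le\sum_{n=-1}^Mp[n]\bigl(hq[n-1]-q[n]\bigr).
$$

By (9) and part 1, the right side is at most a constant times $x[0]^2+x[-1]^2$, independently of $M$.

The state $X_n=(x[n],x[n-1])$ therefore satisfies $\sum_{n\ge0}\|X_n\|^2\le K\|X_0\|^2$ for a constant $K$. By time invariance this holds from any starting cycle. The tails of the sum then shrink by the factor $1-1/K$ per cycle, which proves global exponential stability.

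*5) Period three.* Let $\mu=\mu^*$ and $\Lambda>2$. Take $x[n]=\operatorname{Re}(Xe^{2\pi \mathrm{j}n/3})$ with complex $X\ne0$. At this frequency $Z=1+\mathrm{j}\sqrt3\Lambda/2$, whose argument lies in $(\pi/3,\pi/2)$. By (8), the ratio of the phasors of $p$ and $q$ is a positive multiple of $-Z^2$. Their phases therefore differ by less than $\pi/3$.

The ordering of the three samples of such a sinusoid is strict and constant on each open phase sector $(k\pi/3,(k+1)\pi/3)$. Choose $X$ so that both phasors lie in one sector. Then $\tilde t=(p+q)/(2\Lambda)$ and $\tilde w=(q-p)/2$ satisfy

$$
|\tilde w[n]-\tilde w[n']|<\Lambda\,|\tilde t[n]-\tilde t[n']|\qquad\text{for } n\not\equiv n' \pmod 3.
$$

Some admissible $w$ passes through the three points $(T+\tilde t[n],\tilde w[n])$. For this $w$, the sequences $t=T+\tilde t$, $d=T+\Delta x$ and $i=I-\mu T+(1+\mu\Delta)x$ solve (1) and (5) with period three. ∎

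## Appendix C. Proof of Theorem 4

Here $K$ denotes constants that depend only on $\Lambda$. Put $\psi(t)=\sigma t+w(t)$. If cycle $n$ is aimed at $\tau$, then (1) and (7) give

$$
D:=\psi(t[n])-\psi(t[\ell])=\nu(\tau-t[\ell])-(n-\ell)(\hat T-T).
$$

Also $D=(\sigma+\lambda)(t[n]-t[\ell])$ for some $|\lambda|\le\Lambda$, and $|\nu/(\sigma+\lambda)-1|\le\theta$. Hence

$$
\bigl|\nu(t[n]-\tau)+(n-\ell)(\hat T-T)\bigr|\le\theta|D|. \tag{10}
$$

Since $n-\ell\le3$, $\theta\le1/2$ and $\nu\ge3\sigma/4$, this implies

$$
|t[n]-\tau|\le\theta\Bigl(|\tau-t[\ell]|+\frac6\Lambda|\hat T-T|\Bigr). \tag{11}
$$

Let $A_j=|\hat T-T|$, $B_j=|t[\ell]-T|$ and $E_j=|e[3j+1]|$, all evaluated after cycle $3j+1$. In cycle 1,

$$
\psi(t[1])-\psi(T)=(\sigma-1)(T_0-T)-e[0].
$$

As $\psi'\ge\sigma/2\ge\Lambda$, each of $A_0,B_0,E_0$ is at most $K(|e[0]|+|T-T_0|)$.

In the repeat cycle $3j-1$, (10) and (11) give

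$$
A_j\le\theta A_{j-1},\qquad |t[3j-1]-T|\le B_{j-1}+KA_{j-1}.
$$

In the move cycle $3j$, (11) gives

$$
B_j\le A_j+\theta(B_{j-1}+KA_j)\le\theta(B_{j-1}+KA_{j-1}).
$$

Since $e[n]=e[n-1]+t[n]-T$, it follows that

$$
|e[3j-1]|,\ |e[3j]|\le E_{j-1}+K(A_{j-1}+B_{j-1}). \tag{12}
$$

In the correcting cycle, $v=e[3j]+w(t[3j])-w(T)$, so $|v-e[3j]|\le\Lambda B_j$. With $\tau=\hat T-v$,

$$
e[3j+1]=(t[3j+1]-\tau)+(\hat T-T)+(e[3j]-v).
$$

By (11) and (12),

$$
E_j\le\theta|e[3j]|+K(A_j+B_j)\le\theta\bigl(E_{j-1}+KA_{j-1}+KB_{j-1}\bigr).
$$

Thus the vector $(A_j,B_j,E_j)$ is bounded componentwise by $\theta U$ times its predecessor. Here $U$ is a nonnegative lower triangular $3\times3$ matrix with unit diagonal that depends only on $\Lambda$. The entries of $U^j$ are at most $K(1+j)^2$. This proves the theorem for $N=3j+1$, and (12) covers the other $N$. ∎

## Appendix D. Proof of Theorem 5

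Fix $N$, $\Lambda$ and a law. Write $t_n=t[n]$ and $W=w+i[0]-I$. Equation (1) becomes

$$
\varphi_n(t_n)+W(t_n)-nT=0,\qquad e[n]=W(T)+\sum_{j\le n}(t_j-T), \tag{13}
$$

where $\varphi_n(t)=t+\sum_{j<n}t_j+I-r_n(t)$. The function $\varphi_n$ is determined by the earlier on times, and $\Lambda<\varphi_n'\le\sigma$.

We build the pair $(T,W)$ while the law runs, starting from $T=T_0$ and $W\equiv1/2$. In each cycle we record one on time and modify the pair at most once. Every modification preserves the first equation of (13) for the cycles already recorded. The final pair therefore produces all the recorded on times when the law is run on it from the start.

After $n$ cycles, define the *candidate errors*

$$
Y_k=W(T)+\sum_{j\le n}k_j(t_j-T),\qquad k_j\in\{0,1,2,\dots\},\quad\sum_jk_j\le N.
$$

These are the errors obtainable by reusing recorded on times. There are at most $M=(N+1)^N$ of them, and $e[n]$ is one.

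*1) Modifications.* Fix a smooth function $\chi$ with values in $[0,1]$ that equals 1 on $[-1/4,1/4]$, vanishes outside $(-1,1)$, and has $|\chi'|\le2$. We use two modifications of width $L$ and size $x$.

- A *lift at $t^*$* adds $x\chi((t-t^*)/L)$ to $W$. It is allowed if every recorded on time is at distance at least $L$ from $t^*$.
- A *shift* adds $x$ to $T$ and adds $x\sum_j j\,\chi((t-t_j)/L)$ to $W$, summed over the recorded cycles. It is allowed if the recorded on times are at least $2L$ apart.

Both preserve $W(t_j)-jT$ for each recorded $j$.

Put $\varepsilon=1/(12N)$, and choose $\eta>0$, depending only on $N$ and $\Lambda$, with

$$
2N\eta\le\frac{\Lambda}{2N},\qquad(2N+\Lambda)\eta\le\varepsilon,\qquad\frac{4N\eta}{\Lambda}\le\varepsilon.
$$

We always take $L\le1/2$ and $|x|\le\eta L$. One modification then raises $\sup|W'|$ by at most $\Lambda/(2N)$. It changes $T$, the values of $W$, and each existing $Y_k$ by at most $\varepsilon L$. Hence $|W'|\le\Lambda/2$, $|W|\le1$ and $|T-T_0|\le1$ throughout, and the final pair is a permitted instance.

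Let $\tau$ be the on time that the present pair would produce in the next cycle. The slope of $\varphi_{n+1}+W$ lies in $[\Lambda/2,2\sigma]$. Suppose a modification adds $f$ to the value $W(\tau)-(n+1)T$. Then the next on time moves in the direction of $-f$, by a distance between

$$
\frac{|f|}{2\sigma}\quad\text{and}\quad\frac{2|f|}{\Lambda}\le\varepsilon L. \tag{14}
$$

*2) Invariant.* We claim that after $n$ cycles there are integers $a\ge b\ge c\ge0$ and a constant $\kappa_n\in(0,1/2]$, depending only on $n$, $N$ and $\Lambda$, with the following properties. Writing

$$
g=\kappa_n\theta^a\ \le\ \delta=\kappa_n\theta^b\ \le\ h=\kappa_n\theta^c,
$$

we have

(i) $|t_j-t_{j'}|\ge g$ for all distinct $j,j'\le n$;

(ii) $|t_j-T|\ge\delta$ for all $j\le n$;

(iii) $|Y_k|\ge h$ for every candidate error.

Moreover, each cycle raises $a+b+c$ by at most one, and the first cycle does not raise it. The three exponents measure progress in repeating, moving and correcting, respectively.

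For $n=0$, take $\kappa_0=1/2$ and $a=b=c=0$. For the induction step, let $n<N$ and distinguish cases by the position of $\tau$. Positive factors that depend only on $N$ and $\Lambda$ are absorbed into $\kappa_{n+1}$.

*Case A: $|\tau-t_j|<\varepsilon g$ for some $j\le n$.* Apply a shift with $L=g/2$ and $|x|=\eta L$. Only the $j$th bump is nonzero at $\tau$. Since $j\le n$, we have $|f|\ge|x|$. Choose the sign of $x$ to move the on time away from $t_j$, and record it. By (14),

$$
\frac{\eta}{4\Lambda}\,\theta g\le|t_{n+1}-t_j|\le2\varepsilon g.
$$

All other pairs of on times are at least $g/2$ apart. Every on time is at least $\delta/2$ from the new $T$. So (i) and (ii) hold with $a$ raised by one.

*Case B1: $|\tau-T|<\varepsilon\delta$ and $a>b$.* Apply a lift at $T$ with $L=\delta/2$ and $|x|=\eta L$. Here $f=x$. Choose its sign to move the on time away from $T$, and record it. Then

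$$
\frac{\eta}{4\Lambda}\,\theta\delta\le|t_{n+1}-T|\le2\varepsilon\delta.
$$

The new on time is at least $\delta/2\ge g/2$ from the earlier ones. So (i) and (ii) hold with $b$ raised by one.

*Case B2: $|\tau-T|<\varepsilon\delta$ and $a=b$.* Now $g=\delta$. Record $t_{n+1}=\tau$, so that all $n+1$ on times are at least $g/2$ apart. Then apply a shift with $L=g/4$ and $|x|=\eta L$ that moves $T$ away from $\tau$. This gives

$$
\eta\delta/4\le|t_{n+1}-T|\le2\varepsilon\delta.
$$

The earlier on times remain at least $\delta/2$ from $T$. So (i) and (ii) hold with no exponent raised.

*Case C1: $\tau$ is at least $\varepsilon h$ from $T$ and from every $t_j$, and $b>c$.* Apply a lift at $\tau$ with $L=\varepsilon h$. This leaves $W(T)$ and all old candidate errors unchanged. As $x$ runs over $[0,\eta L]$, the new on time varies continuously. By (14), it covers a closed interval of length at least $l=\eta L/(2\sigma)$.

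Each candidate error with $k_{n+1}\ge1$ is an affine function of the new on time, with slope at least one. Some point of the interval is at distance at least $l/(2M)$ from all the zeros of these at most $M$ functions. Choose $x$ to give that point, and record it. Since $l=\eta\varepsilon\theta h/(2\Lambda)$, (iii) holds with $c$ raised by one. The new on time is at least $\varepsilon h/2$ from $T$ and from every earlier on time, so (i) and (ii) hold as well.

*Case C2: the same distance condition, and $b=c$.* Now $\delta=h$. Record $t_{n+1}=\tau$, which preserves (i) and (ii). A lift at $T$ with $L=\varepsilon h$ is allowed, and it adds $x$ to every candidate error, old or new. Some $x\in[0,\eta L]$ makes all of them at least $\eta L/(2M)$ in magnitude. So (iii) holds with no exponent raised.

*Case D: none of the above.* Record $t_{n+1}=\tau$ without modification. It is at least $\varepsilon g$ from every earlier on time and at least $\varepsilon\delta$ from $T$. So (i) and (ii) hold with no exponent raised.

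It remains to check (iii) in Cases A, B1, B2 and D. In each, $t_{n+1}$ lies within $2\varepsilon h$ of an earlier $t_j$ or of the new $T$. Given a new candidate error, add $k_{n+1}$ to $k_j$ in the first situation, and then set $k_{n+1}=0$ in either situation. This changes its value by at most $2N\varepsilon h=h/6$. The result is an old candidate error, which the modification has changed by at most $\varepsilon h$. Every new candidate error therefore has magnitude at least $h/2$, and (iii) holds with $c$ unchanged.

Every case preserves $a\ge b\ge c$. In the first cycle only Cases B2 and C2 can occur, and neither raises an exponent. This proves the invariant.

*3) Conclusion.* After $N$ cycles, $3c\le a+b+c\le N-1$. Taking $k=(1,\dots,1)$ in (iii) gives

$$
|e[N]|\ge\kappa_N\theta^c\ge\kappa_N\theta^{\lfloor(N-1)/3\rfloor}.
$$

The constant $\kappa_N$ is independent of $\sigma$ and of the law. Theorem 4 supplies the matching upper bound. ∎
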